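# Computing sum of squares decompositions with a prescribed denominator

Claude

*Autonomous unpublished manuscript*

**Keywords:** Sum of squares; Symbolic–numerical methods; Rational certificates; Integral quadratic forms

## Abstract

Peyrl and Parrilo showed that a sufficiently accurate, positive definite numerical Gram matrix can be rounded to a rational one. Factoring the rounded matrix may produce squares with very large denominators. In this paper, we round the squares themselves. Suppose that a polynomial has a Gram matrix of order $N$ with all eigenvalues at least $\mu>0$, and let $q$ satisfy a necessary congruence condition (for integer polynomials, every even $q$ does). We show that if $q^2\mu\ge CN\log N$, the polynomial is a sum of $O(N\log N)$ squares with common denominator $q$, whatever the size of its coefficients. If the condition number is at most polylogarithmic in $N$, then $q^2\mu$ of order $N\log\log N$ suffices, with more squares, and the decomposition can be computed in deterministic polynomial time. In every fixed degree, we prove that the order $N\log\log N$ is optimal, and that the order $N\log N$ is optimal for decompositions into $O(N\log N)$ squares.

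## 1. Introduction

A sum of squares (SOS) identity $p(x)=\sum_i p_i(x)^2$ with rational coefficients is a proof of nonnegativity that can be checked by expansion. Such identities are usually found by writing $p=z^TQz$, where $z$ is a vector of $N$ monomials, and searching numerically for a positive semidefinite $Q$. The numerical answer must then be made exact.

The basic result on this step is due to Peyrl and Parrilo [15, Proposition 8]. If the smallest eigenvalue of the numerical matrix exceeds its distance from the constraints, then fine enough rounding, followed by a projection, gives a rational Gram matrix. Some assumption is needed, since a rational polynomial can be an SOS over $\mathbb R$ but not over $\mathbb Q$ [19]. The method has been combined with Newton refinement [9], extended to quadratic modules [8], and given a polynomial-time analysis [7].

Rounding the Gram matrix gives little control over the polynomials $p_i$. They come from an exact $LDL^T$ factorization, whose denominators are minors of order up to $N$. Magron and Safey El Din [13] instead round a Cholesky factor and absorb the error into further weighted squares. Davis and Papp [5] round a dual certificate. In both cases the precision bounds involve the size of the coefficients of $p$.

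Prescribing the denominator of the $p_i$ leads to an arithmetic problem: writing an integer matrix as $BB^T$ with $B$ integral and rectangular. Positive definiteness is not enough for this, as Mordell showed [14]. Beli, Chan, Icaza and Liu [3] obtain such factorizations when the minimum of the form is exponential in $\sqrt N$. The closest algorithm is that of Ducas, Galbraith, Prest and Yu [6], developed for lattice cryptography. It needs a spectral margin that grows with the norm of the matrix. We borrow from it the idea of clearing one row at a time with digit expansions and Lagrange's four-square theorem.

Let $\mu$ be a positive lower bound for the eigenvalues of a Gram matrix, and let $q$ be a denominator that satisfies the congruence condition of Section 2.1. Our contributions are as follows:

- We construct a decomposition with denominator $q$ in deterministic polynomial time when $q^2\mu\ge CN(\log\log N+\log\kappa)$. Here $\kappa$ is the geometric mean of the eigenvalues divided by $\mu$.
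- We show that $q^2\mu\ge CN\log N$ suffices for every $\kappa$, with $O(N\log N)$ squares. For integer polynomials and $\mu\le1$, the common denominator therefore needs only $\frac12\log_2(N/\mu)+O(\log\log N)$ bits. Both upper bounds are stated in Theorem 6.
- In every fixed degree, we prove matching lower bounds with $\kappa\le3$ (Theorem 9). In particular, the factor $\log\log N$ cannot be removed.

Section 2 contains the background and the rounding tools. The decompositions are constructed in Section 3, and the lower bounds are proved in Section 4. Section 5 describes the cases that remain open.

### 1.1. Notation

#### 1.1.1. Matrices

For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}AB$, and $\succeq$ is the semidefinite order. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The standard unit vectors are $e_i$. A positive definite matrix has a unique expansion $A=\sum_j d_jg_jg_j^T$ in which the $g_j$ are the columns of a unit lower triangular matrix. We call the $d_j$ its *pivots*. Their product is $\det A$, and each is monotone in $A$ for the semidefinite order.

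#### 1.1.2. Polynomials

The vector $z=(x^\alpha)_{\alpha\in\mathcal A}$ consists of $N\ge4$ distinct monomials. A *decomposition with denominator $q$* is an identity

$$p=\sum_{i=1}^m\Big(\frac{v_i^Tz}{q}\Big)^2,\qquad v_i\in\mathbb Z^N.$$

The squares carry no weights. Logarithms are to base 2.

## 2. Gram matrices and rounding

### 2.1. Rounding the Gram matrix

Let $p\in\mathbb Q[x]$, and assume that the affine space $\mathcal L$ of symmetric matrices $Q$ with $p=z^TQz$ is nonempty. Its positive semidefinite elements are the *Gram matrices* of $p$. The orthogonal projection $\Pi$ onto $\mathcal L$ maps rational matrices to rational matrices.

**Theorem 1** ([15, Proposition 8]). *Suppose $Q\succeq\epsilon I$, $\|Q-\Pi(Q)\|_F\le\delta$ and $\|Q-\tilde Q\|_F\le\tau$, where $\epsilon>0$. If $\tau^2+\delta^2\le\epsilon^2$, then $\Pi(\tilde Q)$ is a Gram matrix of $p$.*

This allows a positive tolerance exactly when $\delta<\epsilon$. We work under the same hypothesis.

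**Assumption 1.** A symmetric matrix $Q\succeq\epsilon I$ is given with $\|Q-\Pi(Q)\|_F\le\delta<\epsilon$.

Put

$$\mu=\epsilon-\delta,\qquad \kappa=(\det\Pi(Q))^{1/N}/\mu .$$

Then $\Pi(Q)\succeq\mu I$ and $1\le\kappa\le\|\Pi(Q)\|/\mu$.

We call a positive integer $q$ *admissible* if $q^2\mathcal L$ contains an integer matrix. Equivalently, $q^2p$ has integer coefficients, and its coefficient of $x^\gamma$ is even unless $\gamma=2\alpha$ for some $\alpha\in\mathcal A$. This condition is necessary for a decomposition with denominator $q$, because $\sum v_iv_i^T\in q^2\mathcal L$. If $p\in\mathbb Z[x]$, every even $q$ is admissible.

We use the standard fact that the unit sphere of $\mathbb R^k$ has a subset $\mathcal N$ of at most $9^k$ points such that

$$\|G\|\le2\max_{u\in\mathcal N}|u^TGu| \tag{1}$$

for all symmetric $G$ of order $k$ (see [20, Chapter 4]).

**Lemma 2.** *Let $G_j$ be pairwise orthogonal symmetric matrices of order $N$ with $\|G_j\|_F^2\le6$. Let $\xi_j\in[-1,1]$ be martingale differences. Then $\|\sum_j\xi_jG_j\|\le12\sqrt N$ with probability at least $1/2$.*

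**Proof.** For a unit vector $u$, Bessel's inequality gives $\sum_j(u^TG_ju)^2\le6$. By Azuma's inequality, $|\sum_j\xi_ju^TG_ju|>6\sqrt N$ has probability at most $2e^{-3N}$. Now use (1) and $2\cdot9^Ne^{-3N}\le1/2$. □

**Proposition 3.** *Let $s$ be a positive integer such that $s\mathcal L$ contains an integer matrix. For every $G\in s\mathcal L$ there is an integer matrix $A\in s\mathcal L$ with $\|A-G\|\le12\sqrt N$. There is also one with $\|A-G\|\le N$, which for rational $G$ can be computed in deterministic polynomial time.*

**Proof.** Put $E_{\alpha\beta}=e_\alpha e_\beta^T+e_\beta e_\alpha^T$. For each $\gamma\in\mathcal A+\mathcal A$, fix one unordered pair with sum $\gamma$, and subtract its matrix from that of every other such pair. These integer matrices form a basis of the direction space of $\mathcal L$. There are $r\le N^2/2$ of them, each of squared Frobenius norm at most 6. Let $G_1,\dots,G_r$ be their Gram–Schmidt orthogonalization.

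An integer point of $s\mathcal L$ is obtained by placing each coefficient of $sp$ on a single pair, diagonal if possible. Adding integer multiples of the basis elements in reverse order, as in the nearest plane algorithm [1], gives $A-G=\sum_j\xi_jG_j$. Each $\xi_j$ can be chosen freely in a coset of $\mathbb Z$ determined by the previous choices.

Taking $|\xi_j|\le1/2$ gives $\|A-G\|_F^2\le6r/4\le N^2$. Taking $\xi_j\in[-1,1]$ at random with conditional mean zero gives the other bound, by Lemma 2. □

Applied to $G=s\Pi(Q)$, this gives a Gram matrix with denominator $s$ as soon as $s\mu\ge12\sqrt N$. For $\delta\le\epsilon/2$, that improves by a factor of order $\sqrt N$ on the entrywise precision guaranteed by Theorem 1. Our main task is to factor the integer matrix without creating new denominators.

### 2.2. Controlling a sequence of rounding errors

The first tool is a derandomized form of nearest plane rounding (cf. [1,10]).

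**Lemma 4.** *Let $g_1,\dots,g_N$ be the columns of a unit lower triangular matrix, let $M\succeq0$, and let $w\in\mathbb R^N$ be supported on the coordinates greater than $i$. There is an integer vector $y=w+\eta$, supported on those coordinates, with*

$$\eta^TM\eta\le\tfrac14\sum_{j>i}g_j^TMg_j .$$

**Proof.** Start with $\eta=0$. For $j=i+1,\dots,N$, let $\theta$ be the fractional part of $(w+\eta)_j$, and add $-\theta g_j$ or $(1-\theta)g_j$ to $\eta$. Both choices make coordinate $j$ of $w+\eta$ integral and preserve the earlier coordinates. With probabilities $1-\theta$ and $\theta$, the increment has mean zero, and the mean increase of $\eta^TM\eta$ is $\theta(1-\theta)g_j^TMg_j$. Take the better choice. □

The second tool is the upper barrier argument of Batson, Spielman and Srivastava [2], in the version for arbitrary rank [4]. A proof is included in Appendix A.

**Lemma 5.** *Let $S\succ0$ have order $N$. Suppose that matrices $X_1,X_2,\ldots\succeq0$ are chosen one after another. Assume that at each step, for every $M\succeq0$, some available choice satisfies $\langle M,X\rangle\le\langle M,S\rangle$. Then the choices can be made so that, for all $k$,*

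$$X_1+\dots+X_k\prec2(N+k)S .$$

*The available choices may depend on earlier ones. Each step uses a single $M$, obtained from $S$ and the earlier choices by rational matrix operations.*

## 3. Computing decompositions with a prescribed denominator

The following is our main result.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let $q$ be admissible, and put $\lambda=q^2\mu$.*

(i) *If $\lambda\ge CN(\log\log N+\log\kappa)$, then $p$ has a decomposition with denominator $q$. It can be computed in deterministic polynomial time.*

(ii) *If $\lambda=KN\log N$ with $K\ge C$, then $p$ has a decomposition with denominator $q$ into at most $C(N+N\log N/\log K)$ squares.*

(iii) *If $\lambda\ge CN^2$, a decomposition with denominator $q$ can be computed in expected polynomial time.*

*Running times refer to rational $Q$ and to the bit size of $p,z,Q,q$. Parts (ii) and (iii) put no restriction on $\kappa$.*

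### 3.1. Elimination over the integers

Let $A\succ0$ be an integer matrix with pivots $d_i$. We subtract matrices $vv^T$, $v\in\mathbb Z^N$, from $A$ in $N$ stages. The losses are recorded in a matrix $W\succeq0$, initially zero. Vectors and blocks are padded with zeros where needed.

At the start of stage $i$ we maintain the following invariant.

**(I)** The remainder vanishes outside the block with indices $i,\dots,N$. This block,

$$\begin{bmatrix}a&b^T\\ b&H\end{bmatrix},$$

is the Schur complement of the leading block of order $i-1$ in $A-W$.

If $W\prec A$, then $a$ is the $i$-th pivot of $A-W$. It is therefore an integer with $1\le a\le d_i$.

A *reduction step* chooses an integer $t$ with $0<t^2<a$ and an integer vector $y=tb/a+\eta$. It subtracts $vv^T$ for $v=(t,y)$. The new entries are

$$a'=a-t^2,\qquad b'=\frac{a'}{a}b-t\eta,\qquad H'=H-yy^T.$$

On expanding, the terms linear in $\eta$ cancel, and we get

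$$H'-\frac{b'b'^T}{a'}=H-\frac{bb^T}{a}-X,\qquad X=\frac a{a'}\,\eta\eta^T. \tag{2}$$

We add $X$ to $W$. The loss involves only the ratio $a/a'$ and the rounding error, and not the size of $b$.

We repeat reduction steps until $a=1$, and then subtract $vv^T$ for $v=(1,b)$. This clears row $i$ and leaves the Schur complement. By (2), and because each $X$ is supported on indices greater than $i$, invariant (I) then holds for stage $i+1$.

Thus, if $W\prec A$ throughout, we obtain $A=BB^T$ with $B$ integral. It remains to bound the number of steps and to control $W$ by Lemma 5.

### 3.2. Matrices of moderate determinant

Using only steps with $a/a'\le2$ would take about $\log d_i\ge\log N$ steps per row. We replace $\log N$ of them by $\log\log N$ steps of a second kind, which use many sparse vectors.

**Proposition 7.** *Let $A\succeq\lambda_0I$ be an integer matrix of order $N$, where $\lambda_0\ge N$ and*

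$$\lambda_0\ge15N+8N\log\log N+48\log\det(4A/N). \tag{3}$$

*Then an integer matrix $B$ with $A=BB^T$ can be computed in deterministic polynomial time.*

**Proof.** *Choice of radices.* Put $h_0=\lfloor\frac12\log N\rfloor$ and $T=2^{h_0}$, so that $N/4<T^2\le N$. Define $h_{l+1}=\lfloor h_l/2\rfloor$, and let $J$ be the first index with $h_J=0$. Then $J\le\log\log N$. Put

$$T_l=T2^{-h_l},\qquad r_l=T_{l+1}/T_l=2^{\lceil h_l/2\rceil}.$$

We have $T_0=1$ and $T_J=T$. Since $h_0,\dots,h_{J-1}$ are distinct positive integers,

$$\sum_{l<J}\sum_{s=0}^{r_l-1}(sT_l)^2\le\sum_{l<J}\frac{r_l^3T_l^2}{3}\le T^2\sum_{l<J}2^{-h_l/2}\le3N. \tag{4}$$

*Digit steps.* Stage $i$ begins with one digit step for each $l=0,\dots,J-1$. Suppose that $T_l$ divides every entry of $b$. For each $j>i$, choose $\sigma_j\in\{0,\dots,r_l-1\}$, and define $\sigma_j'$ in the same range by

$$\sigma_j'\equiv\sigma_j+b_j/T_l\pmod{r_l}.$$

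Let $Y$ be the matrix with columns $y_0,\dots,y_{r_l-1}$ whose row $j$ is the unit vector at position $\sigma_j'$ minus the unit vector at position $\sigma_j$. Subtract $\sum_sv_sv_s^T$, where $v_s=(sT_l,y_s)$. This replaces $b_j$ by $b_j-T_l(\sigma_j'-\sigma_j)$, which is divisible by $T_{l+1}$.

We add the whole subtracted matrix to $W$. This preserves (I), since the matrix is supported on indices at least $i$. It satisfies

$$\sum_sv_sv_s^T\preceq2\sum_s(sT_l)^2\,e_ie_i^T+X,\qquad X=2YY^T. \tag{5}$$

If $\sigma_j$ is uniform, so is $\sigma_j'$, and the row $Y_j$ has mean zero. Given $M\succeq0$, we can therefore choose the rows in order so that $\sum_{j'<j}M_{jj'}\langle Y_j,Y_{j'}\rangle\le0$ for each $j$. Every row has squared length at most 2. Hence $\langle M,X\rangle\le4\operatorname{tr}M$.

After the digit steps, we subtract fewer than $T^2$ copies of $e_ie_i^T$ to make $a$ divisible by $T^2$. We add these to $W$ as well, which again preserves (I).

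*Reduction steps.* Replace $(a,b)$ by the integers $(a/T^2,b/T)$. This does not change $H-bb^T/a$. We finish the stage with these scaled entries, and multiply coordinate $i$ of each resulting vector by $T$.

While $a\ge2$, take $t=\lfloor\sqrt{a/2}\rfloor$. Then $2t^2\le a<8t^2$, so

$$a/2\le a'<7a/8 .$$

Lemma 4 with $g_j=e_j$ gives a choice with $\langle M,X\rangle\le\frac12\operatorname{tr}M$. Provided that $W\prec A$, the scaled pivot starts in $[1,4d_i/N]$. There are then at most $6\log(4d_i/N)$ reduction steps in stage $i$.

*The total loss.* Select the matrices $X$ of (2) and (5) by Lemma 5, with $S=4I$. All $d_i$ are at least $N$, so as long as $W\prec A$, the number of steps is at most

$$k=N\log\log N+6\log\det(4A/N).$$

By (4), the other contributions to $W$ in stage $i$ are at most $7Ne_ie_i^T$. Therefore (3) gives

$$W\prec\big(7N+8(N+k)\big)I\preceq\lambda_0I\preceq A .$$

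By induction on the steps, $W\prec A$ holds throughout.

*Running time.* The number of steps is polynomial, and each subtracts at most $N$ squares. The remainder stays between $0$ and $A$, so its entries and the vectors have polynomial bit size. Each $X$ is integral or has denominator dividing $aa'$. Their partial sums, and hence the matrices $M$, also have polynomial bit size. □

### 3.3. Arbitrary matrices

To remove the determinant from the hypothesis, we change the basis of $\mathbb Z^N$. We then use large ratios $a/a'$ whenever the later pivots are large enough to absorb the loss.

**Proposition 8.** *Let $A\succeq\lambda_0I$ be an integer matrix of order $N$.*

(i) *If $\lambda_0\ge324N\log N$, then $A=BB^T$ for an integer matrix $B$ with at most*

$$9N+\frac{16N\log N}{\log\big(\lambda_0/(4N\log N)\big)}$$

*columns.*

(ii) *If $\lambda_0\ge243N^2$, an integer matrix $B$ with $A=BB^T$ can be computed in expected polynomial time.*

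**Proof.** (i) *Choice of basis.* Give $\mathbb Z^N$ the norm $|v|^2=v^TA^{-1}v$, and take a Korkin–Zolotarev basis $u_1,\dots,u_N$ (see [11]). This means that each Gram–Schmidt vector $u_l^*$ is a shortest nonzero vector in the projection of the lattice orthogonal to $u_1,\dots,u_{l-1}$.

Some standard unit vector has a nonzero projection, so $|u_l^*|^2\le1/\lambda_0$. Minkowski's theorem, applied to the projections of $u_l,\dots,u_{l+r-1}$, gives

$$|u_l^*|^2\le r\big(|u_l^*|^2\cdots|u_{l+r-1}^*|^2\big)^{1/r}.$$

Let $U=[u_N,\dots,u_1]$. It suffices to factor the integer matrix $U^{-1}AU^{-T}$, which we now call $A$. In its expansion $A=\sum d_jg_jg_j^T$, the vectors $g_N,\dots,g_1$ are the Gram–Schmidt vectors of $e_N,\dots,e_1$ for the form $A^{-1}$, and $g_j^TA^{-1}g_j=1/d_j$. So $d_j=|u_{N+1-j}^*|^{-2}$, and

$$d_j\ge\lambda_0,\qquad d_id_{i+1}\cdots d_j\le(Nd_j)^{j-i+1}\quad(i\le j). \tag{6}$$

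*Choice of steps.* Put

$$\nu=4N\log N,\qquad \omega_i=\min_{j\ge i}d_j,\qquad \rho_i=\omega_i/\nu\ge81 .$$

In stage $i$, while $a>\rho_i$, take $t=\lfloor\sqrt{a-a/\rho_i}\rfloor$. Then

$$a/\rho_i\le a'\le a/\rho_i+2\sqrt a\le3a/\sqrt{\rho_i}\le a/\rho_i^{1/4}.$$

Once $a\le\rho_i$, write $a-1$ as a sum of at most four nonzero squares, and use their roots as the remaining values of $t$. Every step has $a/a'\le\rho_i$. If $W\prec A$ at the start of the stage, there are at most $4+4\log d_i/\log\rho_i$ steps.

Split $\{1,\dots,N\}$ into maximal intervals on which $\omega_i$ is constant. At the last index $j$ of such an interval, $\omega_j=d_j$. Applying (6) to each interval gives

$$\sum_i\frac{\log d_i}{\log\rho_i}\le\sum_i\frac{\log(N\omega_i)}{\log\rho_i}\le N+\frac{N\log(N\nu)}{\log(\lambda_0/\nu)}.$$

We have $\log(N\nu)\le4\log N$ and $\log(\lambda_0/\nu)>6$. The total number $k$ of steps therefore satisfies

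$$N+k\le9N+\frac{16N\log N}{\log(\lambda_0/\nu)}\le2\nu. \tag{7}$$

*The total loss.* Since $\sum_{j>i}g_jg_j^T\preceq A/\omega_i$, Lemma 4 provides at each step a choice with

$$\langle M,X\rangle\le\frac{\rho_i}{4\omega_i}\langle M,A\rangle=\frac{1}{4\nu}\langle M,A\rangle .$$

Apply Lemma 5 with $S=A/(4\nu)$. By (7) and induction on the steps, $W\prec A$ throughout. The factorization has $N+k$ columns, which proves (i).

(ii) Use instead the basis that the LLL algorithm [12] computes from the standard basis. That algorithm never increases $\max_l|u_l^*|$, and its output satisfies $|u_l^*|^2\le2|u_{l+1}^*|^2$. Thus $\lambda_0\le d_i\le2^N\omega_i$.

With $\nu=3N^2$ we again have $\rho_i\ge81$, and

$$N+k\le9N+\tfrac46N(N+\log\nu)\le9N+2N^2\le2\nu .$$

The rest of the argument is unchanged. Four-square representations can be found in expected polynomial time [17], and the bit sizes are bounded as in Proposition 7. □

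**Proof of Theorem 6.** Apply Proposition 3 with $s=q^2$ to $G=q^2\Pi(Q)\succeq\lambda I$. We obtain an integer matrix $A\in q^2\mathcal L$ with $\|A-G\|\le N\le\lambda/2$. Hence

$$\tfrac12G\preceq A\preceq\tfrac32G .$$

The columns of any integer factorization $A=BB^T$ give a decomposition with denominator $q$. Parts (ii) and (iii) follow from Proposition 8 with $\lambda_0=\lambda/2$.

For (i), put $L=\lambda/N$. We have $\log\det(4A/N)\le N\log(6\kappa L)$. So (3) holds with $\lambda_0=\lambda/2$ if

$$L/2\ge\big(15+48\log(6L)\big)+\big(8\log\log N+48\log\kappa\big).$$

For $C$ large enough, each bracket is at most $L/4$. Proposition 7 completes the proof. □

**Example 1.** The elimination can succeed well below these thresholds. The form $2x^4+2x^3y-x^2y^2+5y^4$ is decomposed in [15, Example 1] with denominators 3, 5 and 15. For $z=(x^2,xy,y^2)$, the Gram matrix used there is

$$\begin{bmatrix}2&1&-2\\1&3&0\\-2&0&5\end{bmatrix}.$$

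One reduction step per stage, with $t=1$, gives the integer decomposition

$$(x^2-y^2)^2+(x^2+xy-y^2)^2+(xy)^2+(xy+y^2)^2+(y^2)^2+(y^2)^2 .$$

## 4. Lower bounds

### 4.1. Dependence on the margin

For integer polynomials and fixed $N$, Theorem 6(ii) gives denominators of order $\mu^{-1/2}$ as $\mu\to0$. This exponent is optimal.

**Example 2.** For a positive integer $k$, put $\beta=2k^2$ and

$$p=(\beta+1-2k)x^4-2\beta x^2y^2+(\beta+1+2k)y^4+2xyw+4\beta w^2 .$$

The summands of any SOS decomposition have exponents in half the Newton polytope [18]. So they involve only $z=(x^2,y^2,xy,w)$. The space $\mathcal L$ consists of the matrices

$$\begin{bmatrix}\beta+1-2k&-\beta-s/2\\-\beta-s/2&\beta+1+2k\end{bmatrix}\oplus\begin{bmatrix}s&1\\1&4\beta\end{bmatrix}.$$

The blocks have determinants $1-\beta s-s^2/4$ and $4\beta s-1$. At $s=1/(2\beta)$, dividing determinants by traces shows that all eigenvalues are at least $\mu=1/(12\beta)$.

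Every Gram matrix has $0<s<1/\beta$. A decomposition with denominator $q$ makes $q^2s$ an integer, and hence $q^2>\beta=1/(12\mu)$.

### 4.2. Dependence on the dimension

**Theorem 9.** *Fix $d\ge1$, and let $z$ consist of all $N$ monomials of degree $d$ in $n$ variables. There is $c=c(d)>0$ such that the following holds for all sufficiently large $n$. For all integers $q\ge1$ and $\lambda\ge N$, there is a rational form $p$ of degree $2d$ for which $q$ is admissible, which has a Gram matrix with*

$$\mu I\preceq Q\preceq3\mu I,\qquad\mu=\lambda/q^2,$$

*and which has these properties:*

(i) *If $\lambda\le cN\log\log N$, then $p$ has no decomposition with denominator $q$.*

(ii) *Every decomposition of $p$ with denominator $q$ into $m$ squares satisfies*

$$\min\big\{m\log(2+\lambda/m),\ \lambda\log(2+m/\lambda)\big\}\ge cN\log\lambda. \tag{8}$$

The proof compares the number of forms with the number of decompositions. Squares with many terms carry little information per unit of trace, while squares with few terms can supply only the low-order digits of typical coefficients. This conflict occurs at $\log\log N$ separate scales of sparsity.

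**Proof.** Constants $c_i,C_i>0$ depend only on $d$. By taking $p=f/q^2$, it suffices to find an integer form $f$ that works for $q=1$.

*A family of forms.* Let $D$ be the number of monomials of degree $2d$. Each has at most $4^d$ ordered factorizations into two monomials of degree $d$, so $D\ge N^2/4^d$. Put $h=\lfloor\lambda/(12\sqrt N)\rfloor$, and consider

$$f=2\lambda z^Tz+2\sum_{|\gamma|=2d}a_\gamma x^\gamma,\qquad a_\gamma\in\mathbb Z,\quad|a_\gamma|\le h .$$

Fix one pair $\alpha+\beta=\gamma$ for each $\gamma$. Then $f$ is represented by the integer matrix $2\lambda I+\sum_\gamma a_\gamma E_{\alpha\beta}$. By Lemma 2, for at least half of the choices this matrix lies between $\lambda I$ and $3\lambda I$. The corresponding forms make up a family $\mathcal F$. For large $n$,

$$|\mathcal F|\ge\tfrac12(2h+1)^D,\qquad 2h+1\ge\frac{\lambda}{12\sqrt N}\ge\frac{\sqrt\lambda}{12}. \tag{9}$$

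Suppose that $f\in\mathcal F$ equals $\sum_i(v_i^Tz)^2$, and let $x$ be a standard Gaussian vector. The Hermite component of degree $d$ of $v^Tz$ has squared norm $\sum_\alpha\alpha!\,v_\alpha^2\ge\|v\|^2$. Therefore

$$\sum_i\|v_i\|^2\le\mathbb Ef(x)\le3\lambda\,\mathbb E\,z^Tz\le\Gamma:=3(2d)!\,\lambda N. \tag{10}$$

We also use the bound

$$\#\{v\in\mathbb Z^r:\|v\|^2\le s\}\le\binom{2r+s}{s}. \tag{11}$$

It follows from $\sum|v_j|\le s$ by separating positive and negative parts.

*Proof of (ii).* If some member of $\mathcal F$ has no decomposition with denominator 1, choose it. Otherwise choose a member whose shortest decomposition is longest, say of length $m$. By (10) and (11),

$$|\mathcal F|\le\binom{2Nm+\Gamma}{\Gamma}.$$

By (9), $\log|\mathcal F|\ge c_1N^2\log\lambda$. Applying $\binom{a+b}{a}\le(e(1+b/a))^a$ in both orders gives (8). Both expressions in the minimum increase with $m$, so (8) also holds for longer decompositions.

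*Counting sums of sparse squares.* For $1\le k\le N$, let $\mathcal K_k\subset\mathbb Z^D$ be the set of coefficient vectors of the sums $\sum_i(v_i^Tz)^2$ in which each $v_i\in\mathbb Z^N$ has at most $k$ nonzero entries and $\sum_i\|v_i\|^2\le\Gamma$.

Let $g\in\mathbb R^D$ be standard Gaussian, and put $G_{\alpha\beta}=g_{\alpha+\beta}$. The inner product of $g$ with the coefficient vector of $(v^Tz)^2$ is $v^TGv$. For a unit vector $v$, this is a centered Gaussian of variance

$$\sum_\gamma\Big(\sum_{\alpha+\beta=\gamma}v_\alpha v_\beta\Big)^2\le4^d .$$

Apply (1) to each principal submatrix of order $k$. This involves at most $9^k\binom Nk$ such Gaussians. The usual bound for their expected maximum gives

$$\mathbb E\max_{u\in\mathcal K_k}\langle g,u\rangle\le C_1\Gamma\sqrt{k\log(2N/k)} .$$

Urysohn's inequality [16, Chapter 1], in Gaussian form, states that every convex body $P\subset\mathbb R^D$ satisfies $\operatorname{vol}(P)^{1/D}\le C_2D^{-1}\,\mathbb E\max_{u\in P}\langle g,u\rangle$, with $C_2$ absolute. Take $P=\operatorname{conv}\mathcal K_k+[-\frac12,\frac12]^D$. Its volume is at least $|\mathcal K_k|$, and the cube adds at most $D/2$ to the expectation. Using $\lambda\ge N$ and (9), we obtain

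$$|\mathcal K_k|^{1/D}\le C_3\frac\lambda N\sqrt{k\log\frac{2N}k}\le C_4(2h+1)\sqrt{\frac kN\log\frac{2N}{k}} .$$

Put $J=\lfloor\log\log N\rfloor$, $k_0=N$, and $k_j=\lfloor N2^{-2^j}\rfloor$ for $1\le j\le J$. For large $n$ the last bound gives

$$|\mathcal K_{k_j}|\le(2h+1)^D\,2^{-2^jD/4}\qquad(J/2<j\le J). \tag{12}$$

*Counting the other squares.* In a decomposition of $f\in\mathcal F$, let class $j$ consist of the vectors whose number of nonzero entries lies in $(k_j,k_{j-1}]$. Let $s_j$ be the sum of their squared norms.

Each vector of class $j$ has squared norm at least $N2^{-2^j}$. Concatenating these vectors therefore gives at most $s_j2^{2^j}$ coordinates. By (11), for given $s_j$, the number of possibilities for class $j$ is at most

$$\big(e(1+2^{2^j+1})\big)^{s_j}\le2^{3\cdot2^js_j}. \tag{13}$$

By (10),

$$\sum_{j=1}^J\sum_{i\le j}2^{i-j}s_i\le2\Gamma .$$

So every decomposition has an index $j\in(J/2,J]$ with $\sum_{i\le j}2^is_i\le4\cdot2^j\Gamma/J$. For a given such index, (13) shows that classes $1,\dots,j$ can be chosen in at most $(\Gamma+1)^J2^{12\cdot2^j\Gamma/J}$ ways. The remaining squares sum to an element of $\mathcal K_{k_j}$.

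*Proof of (i).* If $\lambda\le cN\log\log N$ and $c$ is small enough, then $12\Gamma/J\le D/8$. By (12), the number of members of $\mathcal F$ that have a decomposition with denominator 1 is at most

$$(\Gamma+1)^J(2h+1)^D\sum_{J/2<j\le J}2^{-2^jD/8}\le J(\Gamma+1)^J2^{-D/4}(2h+1)^D .$$

For large $n$ we have $\Gamma\le N^3$, while $D\ge N^2/4^d$. The count is then smaller than $|\mathcal F|$. Hence some member has no decomposition, and that member satisfies (ii) vacuously. □

Part (i) shows that Theorem 6(i) is optimal up to a constant factor when $\kappa$ is bounded by a fixed power of $\log N$.

Part (ii) gives two optimality statements for Theorem 6(ii). First, if $m=O(N\log N)$, the second expression in (8) forces $\lambda=\Omega(N\log N)$. Second, let $\lambda=KN\log N$ with $K\ge2$. The first expression gives $m=\Omega(N)$. With $u=N\log N/m$, it also gives $cu\le\log K+\log(2+u)$, so $u=O(\log K)$. Thus

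$$m=\Omega\big(N+N\log N/\log K\big),$$

which matches the number of squares in Theorem 6(ii) throughout its range. The implied constants depend on $d$.

## 5. Conclusion and outlook

Under the strict feasibility hypothesis of [15], every admissible $q\ge\sqrt{CN\log N/\mu}$ is the common denominator of an SOS decomposition. In fixed degree, the worst-case threshold for $q^2\mu$ is $\Theta(N\log N)$ when $O(N\log N)$ squares are required. It is $\Theta(N\log\log N)$ when the number of squares is unrestricted and $\kappa$ is at most polylogarithmic.

Three questions remain open. For arbitrary $\kappa$ and an unrestricted number of squares, our bounds only place the threshold between $N\log\log N$ and $N\log N$. For arbitrary $\kappa$, our polynomial-time guarantee needs $q^2\mu\ge CN^2$. Finally, Theorem 9 lets the number of variables grow, and smaller denominators may suffice when that number is fixed.

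## Appendix A. Proof of Lemma 5

**Proof.** By congruence we may assume $S=I$. Let $V=X_1+\dots+X_k$ and $u=2(N+k)$. We maintain

$$V\prec uI,\qquad\operatorname{tr}(uI-V)^{-1}\le\tfrac12,$$

which holds for $k=0$. Put

$$R=\big((u+2)I-V\big)^{-1},\qquad M=R+\frac{R^2}{2\operatorname{tr}R^2}.$$

Then $\operatorname{tr}M\le1$, so some available $X=YY^T$ satisfies $\langle M,X\rangle\le1$. This implies

$$\|Y^TRY\|\le\langle R,X\rangle<1,\qquad\langle R^2,X\rangle\le2\operatorname{tr}R^2\,\big(1-\langle R,X\rangle\big).$$

Hence $R^{-1}-X\succ0$. The Woodbury formula gives

$$\operatorname{tr}(R^{-1}-X)^{-1}\le\operatorname{tr}R+\frac{\langle R^2,X\rangle}{1-\langle R,X\rangle}\le\operatorname{tr}R+2\operatorname{tr}R^2\le\operatorname{tr}(uI-V)^{-1}.$$

The last step uses $(x+2)^{-1}+2(x+2)^{-2}\le x^{-1}$ for $x>0$. This proves the invariant for $k+1$.

In the original coordinates, $R=((u+2)S-V)^{-1}$ and $M=R+RSR/(2\operatorname{tr}(RSRS))$. Only rational operations are needed. □
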